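# An Exact Existence Criterion for a Class of Optimal Growth Problems with Arbitrary Returns to Scale

Claude

*Autonomous unpublished manuscript*

A converse of the existence theorem of E. J. Balder [*J. Math. Anal. Appl.* **95** (1983), 195–213] is proved for stationary economies with any number of capital goods and no concavity in capital. The economy is supposed to be monotone in capital, convex in investment, and expansible at the initial stock. It must satisfy two substitutability conditions, which are automatic when a single output is either consumed or invested. Utility is nonnegative and unbounded, with asymptotic elasticity less than one, and the discount rate lies between two positive constants. Then an optimal plan exists, in the ordinary or in the weak overtaking sense, if and only if Balder's condition of strong uniform integrability holds. This happens if and only if each plan has finite welfare, and if and only if an explicit integral of the largest attainable capital stock converges. The elasticity condition is shown to be sharp.

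## 1. INTRODUCTION

Since the work of F. P. Ramsey [1] and T. C. Koopmans [2] it has been known that a growing economy may have no best plan. The results on when it has one are of two kinds.

Results of the first kind use the direct method and need no concavity in the capital stock. The standard one is due to E. J. Balder [3, Theorem 3.6]; see also [4, 5]. Its only hypothesis on the distant future is that the discounted utilities be strongly uniformly integrable. A. V. Dmitruk and N. V. Kuz'kina [6] and K. O. Besov [7] replaced this by a uniform upper bound on the tails of the welfare integral. These conditions are sufficient. They concern a whole family of plans at once, and they are usually verified by exhibiting an integrable majorant.

Results of the second kind locate the boundary between existence and nonexistence in terms of growth and impatience. They include those of D. McFadden [8, 9], W. A. Brock and D. Gale [10], M. J. P. Magill [11], and G. Freni, F. Gozzi and N. Salvadori [12]. These results are for convex technologies, so they exclude increasing returns.

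In this paper the boundary is determined for a class of stationary economies with many capital goods and arbitrary returns to scale. The simplest member of the class is

$$\sup\left\{\int_0^\infty e^{-\rho t}c^\alpha\,dt:\ \dot x_j=v_j-\delta_jx_j,\ \ c+\sum_{j=1}^m v_j=F(x),\ \ c,v_j\geqslant0,\ \ x(0)=p\right\}.\tag{1.1}$$

Here $\rho>0$, $0<\alpha<1$ and $\delta_j\geqslant 0$. The production function $F\geqslant 0$ is merely nondecreasing and upper semicontinuous, and output exceeds depreciation at $p$. Let $R(t)$ be one plus the supremum of the total capital attainable by time $t$. We shall prove that (1.1) has an optimal plan if and only if

$$\int_0^\infty\big[e^{-\rho t}R(t)^\alpha\big]^{1/(1-\alpha)}\,dt<\infty.\tag{1.2}$$

When the integral diverges, every plan is overtaken by another by an infinite margin.

The general result, Theorem 3.2, holds under suppositions (2.2)–(2.7) below and a condition of asymptotic elasticity. It allows several outputs, general utility functions and variable discount rates. It shows that in this class Balder's condition is necessary for existence, and that it follows from the finiteness of welfare along each separate plan. We also estimate the optimal value from both sides, with constants independent of the number of capital goods. Reversible investment in the one-sector model is treated in Appendix A, and sensitivity to the initial stock in Appendix B.

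Under increasing returns plans cannot be averaged, and we change their speed instead. Consumption is paid for by delay, and discounting limits the total delay that is worth incurring. With several capital goods there is a further difficulty: $R(t)$ is attained by different plans at different times. We overcome it by showing that one time-optimal path controls the growth of all plans (Theorem 2.8).

Changing the independent variable in a stationary growth problem goes back to Ramsey [1]. The time-optimal path is constructed like a geodesic ray [13], and it plays the part of the von Neumann ray in turnpike theory [14]. Asymptotic elasticity, and its use in passing from finite value to existence, are due to D. Kramkov and W. Schachermayer [15], who worked with convex sets of outcomes.

## 2. BASIC RESULTS

Vectors are ordered coordinatewise, $|x|\equiv\sum_j|x_j|$, and $\mathbf 1\equiv(1,\dots,1)$. Let $\Delta$ be a diagonal $m\times m$ matrix with entries in $[0,\delta]$. Let

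$$w(t)\equiv\exp\Big(-\int_0^t\rho(\sigma)\,d\sigma\Big),\qquad 0<\rho_0\leqslant\rho(\cdot)\leqslant\rho_1,$$

with $\rho$ measurable. A multifunction $\Gamma$ from $\mathbb R^m_+$ into $\mathbb R^m_+$ gives the feasible gross investments. A real function $U$ on its graph gives the *felicity*, or instantaneous utility.

A *plan* from $p\in\mathbb R^m_+$ is a locally absolutely continuous $x:[0,\infty)\to\mathbb R^m_+$ with $x(0)=p$ whose *investment* $v\equiv\dot x+\Delta x$ lies in $\Gamma(x)$ almost everywhere. Unless stated otherwise, all plans start from the same $p$. The problem is

$$V\equiv\sup_xW(x),\qquad W(x)\equiv\int_0^\infty w(t)\,U(x(t),v(t))\,dt.\tag{2.1}$$

We write $W_T(x)$ and $W^T(x)$ for the integrals over $[0,T]$ and $[T,\infty)$.

Suppositions (2.2)–(2.7) are in force throughout, except in Example 3.9. The first two are

$$\begin{gathered}\Gamma\text{ has a closed graph and compact convex values containing }0,\\ \text{and }\Gamma(x)\subset\Gamma(x')\text{ whenever }x\leqslant x',\end{gathered}\tag{2.2}$$

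$$U\text{ is upper semicontinuous, concave in }v\text{ and nondecreasing in }x.\tag{2.3}$$

Define the *capacity* $y$, the *surplus* $g$ and the *slack* $s$ by

$$\begin{aligned}y(x)&\equiv\max\{|v|:v\in\Gamma(x)\},\\ g(x)&\equiv\max\{\gamma\geqslant0:\Delta x+b\in\Gamma(x)\text{ for all }b\geqslant0\text{ with }|b|\leqslant\gamma\},\\ s(x,v)&\equiv\max\{s\in[0,1]:v\in(1-s)\Gamma(x)\},\end{aligned}$$

with $g(x)\equiv0$ if there is no such $\gamma$. All three are upper semicontinuous and locally bounded. The slack is the share of capacity that is not invested.

The next two suppositions concern substitutability. The first says that an economy whose capital can grow fast has a comparable surplus, available in any capital good. The second says that felicity is determined, up to a bounded factor, by capacity and forgone investment:

$$y(x)\leqslant|\Delta x|+r|x|+K(1+g(x)),\tag{2.4}$$

$$\kappa\,\Phi\big(y(x),s(x,v)y(x)\big)\leqslant U(x,v)\leqslant\Phi\big(y(x),s(x,v)y(x)\big).\tag{2.5}$$

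Here $K,\kappa,\nu>0$ and $0\leqslant r<\rho_0/\nu$ are constants. The function $\Phi:\mathbb R^2_+\to\mathbb R_+$ is continuous, nondecreasing in both arguments and concave in the second, with

$$\Phi(a,0)=0,\qquad\Phi(Aa,Az)\leqslant A^\nu\Phi(a,z)\ \text{ for }A\geqslant1,\qquad\lim_{a\to\infty}\Phi(a,a)=\infty.\tag{2.6}$$

Note that $\Phi(a,a)>0$ for $a>0$. Lastly, the initial stock is expansible:

$$g(p)>0.\tag{2.7}$$

These suppositions are verified for concrete economies in Corollary 3.3 and Remarks 3.4–3.5. The letter $C$ denotes positive constants that depend only on $\delta,\rho_0,\rho_1,r,K,\kappa,\nu$.

From the definitions of $s$ and $y$ we have, for $v\in\Gamma(x)$ and $z\geqslant0$,

$$v+zv/|v|\in\Gamma(x)\quad\text{implies}\quad s(x,v)\,y(x)\geqslant z,\tag{2.8}$$

where $v/|v|$ stands for $\mathbf 1/m$ if $v=0$. Our criterion is expressed through

$$\begin{aligned}R(t)&\equiv1+\sup\{|x(t')|:x\text{ a plan},\ t'\leqslant t\},\\ \psi_\lambda(t,a)&\equiv\max_{0\leqslant s\leqslant1}\,[\,w(t)\Phi(a,sa)-\lambda s\,],\\ H(\lambda)&\equiv\int_0^\infty\psi_\lambda(t,R(t))\,dt,\qquad\lambda>0.\end{aligned}\tag{2.9}$$

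The value $R(t)=\infty$ is allowed, and $\psi_\lambda(t,\infty)\equiv\infty$. The function $\psi_\lambda(t,a)$ is nonnegative, nondecreasing in $a$, and nonincreasing in $t$ and $\lambda$. We also put $\Phi_p\equiv\Phi(1+|p|,1+|p|)$.

DEFINITION 2.1 [3, Definition 2.3]. A family $\mathscr F\subset L_1([0,\infty))$ is *strongly uniformly integrable* if

$$\inf_{h\in L_1^+}\ \sup_{f\in\mathscr F}\int_{\{|f|\geqslant h\}}|f|=0.$$

Let $\mathscr F_p$ be the family of the functions $wU(x,v)$, with $x$ ranging over all plans from $p$. If $\mathscr F_p$ is strongly uniformly integrable, then clearly

$$\lim_{T\to\infty}\ \sup_xW^T(x)=0.\tag{2.10}$$

If $R$ is finite, the converse holds too. Indeed, $\mathscr F_p$ is then uniformly bounded on each $[0,T]$, and $h$ can be taken to be a large multiple of the indicator of that interval.

The following special case of [3, Theorems 2.1 and 3.2] is the only compactness result we need in Sections 2 and 3.

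LEMMA 2.2. *Let $\{x_k\}$ be plans, possibly from different initial stocks, which are uniformly bounded on each bounded interval. Then a subsequence converges locally uniformly to a plan $x$. If $\{wU(x_k,v_k)\}$ is strongly uniformly integrable, then $W(x)\geqslant\limsup W(x_k)$ along that subsequence.*

*Proof.* The derivatives are uniformly bounded on bounded intervals. Hence a subsequence converges locally uniformly, and also in the weak topology of [3]. Apply [3, Theorem 3.2] with velocity $v-\Delta x$, first with cost $0$ and then with cost $-wU$. Its closedness and convexity hypotheses follow from (2.2)–(2.3); cf. [3, Remark 3.10]. ∎

We shall build plans from pieces. A piece defined on a compact interval can always be continued with zero investment. Two elementary operations will recur.

*Copying.* If $x'(t')\geqslant x(t)$, then from time $t'$ on $x'$ may use the investments that $x$ uses from time $t$ on. The difference of the stocks after a further time $\sigma$ is $e^{-\sigma\Delta}(x'(t')-x(t))\geqslant0$. By (2.2)–(2.3) this is feasible and yields at least the same felicities.

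*Holding.* Suppose the stock is $a$, with $g(a)>0$, and let $b\geqslant0$, $|b|\leqslant g(a)$. To *hold $a$ with reserve $b$* is to invest $\Delta a+b$. This is feasible, since after a time $d$ the stock is

$$a+\int_0^de^{-\sigma\Delta}b\,d\sigma\geqslant a+d\,e^{-\delta d}\,b.\tag{2.11}$$

The next lemma combines these operations with a change of speed.

LEMMA 2.3. *Let $x$ be a plan with investment $v$, and let $\tau:[0,\infty)\to[0,\infty)$ be nondecreasing and Lipschitz, with $\tau(0)=0$. Let $v'$ be measurable, with $v'(t)\in\Gamma(x(\tau(t)))$ almost everywhere, and put*

$$q\equiv v'-\dot\tau\,v(\tau)-(1-\dot\tau)\Delta x(\tau).$$

*Suppose that $q\geqslant\sum_{k\geqslant0}(q_k^{\rm in}-q_k^{\rm out})$, where for each $k$:*

(i) *$q_k^{\rm in}$ and $q_k^{\rm out}$ are nonnegative, integrable and zero outside $[k,k+3]$;*

(ii) *there is an instant after which $q_k^{\rm in}$ vanishes and before which $q_k^{\rm out}$ vanishes;*

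(iii) *$\int q_k^{\rm in}\geqslant e^{3\delta}\int q_k^{\rm out}$.*

*Then $v'$ is the investment of a plan $x'$ with $x'(t)\geqslant x(\tau(t))$ for all $t$.*

*Proof.* Take a finite Borel version of $v$, so that the change of variables formula applies to $x\circ\tau$. Let $\dot x'=v'-\Delta x'$, $x'(0)=p$. Then $\xi\equiv x'-x\circ\tau$ satisfies $\dot\xi=q-\Delta\xi$, and hence

$$\xi(t)=e^{-t\Delta}\int_0^te^{\sigma\Delta}q(\sigma)\,d\sigma.$$

By (i)–(iii), $\int_0^te^{\sigma\Delta}(q_k^{\rm in}-q_k^{\rm out})\,d\sigma\geqslant0$ for every $k$ and $t$. So $\xi\geqslant0$, and $x'$ is a plan by (2.2). ∎

COROLLARY 2.4. *For a plan $x$ put $s(t)\equiv s(x(t),v(t))$ and $\theta(t)\equiv\int_0^t(1+s(\sigma))^{-1}d\sigma$. There is a plan $x'$ with $x'(\theta(t))\geqslant x(t)$ for all $t$.*

*Proof.* We have $(1+s)v\in(1-s^2)\Gamma(x)\subset\Gamma(x)$. Take $\tau\equiv\theta^{-1}$, so that $\dot\tau=1+s(\tau)$, and $v'\equiv\dot\tau\,v(\tau)$. Then $q=s(\tau)\Delta x(\tau)\geqslant0$. ∎

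Thus a plan that consumes falls behind by at least $t-\theta(t)$. This gives an upper bound for welfare.

PROPOSITION 2.5. *For every plan $x$ and all $T\geqslant0$, $\lambda>0$,*

$$W^T(x)\leqslant C\Big[\lambda+\int_{T/2}^\infty\psi_\lambda(t,R(t))\,dt\Big].$$

*Proof.* We may suppose that $R$ is finite. Let $a$ be a stock reached by some plan at time $t$. Holding $a$ for one unit of time shows that $g(a)\leqslant e^\delta R(t+1)$. Hence $y(a)\leqslant CR(t+1)$ by (2.4). Since $y$ is nondecreasing, Corollary 2.4 gives

$$y(x(t))\leqslant CR(\theta(t)+1).$$

Put $d(t)\equiv t-\theta(t)$. Then $\dot\theta\geqslant\frac12$, $\dot d\geqslant s/2$, and $w(t)\leqslant e^{\rho_1}e^{-\rho_0d}w(\theta+1)$. By (2.5)–(2.6),

$$\begin{aligned}w(t)U(x,v)&\leqslant Ce^{-\rho_0d}\,w(\theta+1)\,\Phi\big(R(\theta+1),sR(\theta+1)\big)\\&\leqslant Ce^{-\rho_0d}\big[\psi_\lambda(\theta+1,R(\theta+1))+\lambda s\big]\\&\leqslant2C\big[\psi_\lambda(\theta+1,R(\theta+1))\,\dot\theta+\lambda e^{-\rho_0d}\dot d\,\big].\end{aligned}$$

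Integrate over $[T,\infty)$ and use $\theta(T)\geqslant T/2$. ∎

We turn to lower bounds. Along any plan the derivative of $|x|$ is $|v|-|\Delta x|$, so (2.4) yields

$$|x(t)|\leqslant e^{rt}|p|+K\int_0^te^{r(t-\sigma)}\big(1+g(x(\sigma))\big)\,d\sigma.\tag{2.12}$$

We first dispose of explosive economies.

PROPOSITION 2.6. *If $R(t_0)=\infty$ for some $t_0$, then some plan has infinite welfare.*

*Proof.* By (2.12), $g$ is unbounded on the stocks attainable by time $t_0$. Go to such a stock $a$ with $z\equiv g(a)-e^\delta|p|$ large, and hold it for one unit of time with reserve $e^\delta p$. By (2.8), (2.5) and (2.3), the felicity during that unit is at least $\kappa\Phi(z,z)$. By (2.11) the final stock is at least $p$.

By copying, such cycles can be repeated indefinitely. Each lasts between $1$ and $t_0+1$. In the $l$th cycle choose $z$ with $\kappa\,w(l(t_0+1))\,\Phi(z,z)\geqslant1$. ∎

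For the rest of this section $R$ is supposed to be finite.

DEFINITION 2.7. A plan $\bar x$ is a *ray* if no plan $x$ satisfies $x(t')\geqslant\bar x(t)$ for any $t'<t$.

Given a ray $\bar x$ with investment $\bar v$, let $G_k$ be the maximum of $g(\bar x(\cdot))$ on $[k,k+1]$, $k=0,1,\dots$, and let $t_k$ be a point where it is attained. Put $r'\equiv\frac12(r+\rho_0/\nu)$ and

$$L(t)\equiv\max\Big\{e^{r't}(1+|p|),\ \max_{0\leqslant k\leqslant t}e^{r'(t-k)}G_k\Big\}.$$

THEOREM 2.8. *A ray exists. For every ray $\bar x$, every plan $x$ and every $t\geqslant0$,*

$$g(x(t))\leqslant e^\delta|\bar x(t+2)|,\tag{2.13}$$

$$R(t)\leqslant CL(t+2).\tag{2.14}$$

*Proof.* By Lemma 2.2, for each $N\in\mathbb N$ some plan $x_N$ maximizes $|x(N)|$, and a subsequence of $\{x_N\}$ converges to a plan $\bar x$. Suppose that $x(t')\geqslant\bar x(t)$ for a plan $x$ and some $t'<t$. Hold $p$ for the time $t-t'$ with reserve $g(p)\mathbf 1/m$, and then copy $x$ from its start. At time $t$ the resulting stock exceeds $\bar x(t)$ strictly in every coordinate. It therefore exceeds $x_N(t)$ strictly for some $N>t$. Copying $x_N$ from then on contradicts the choice of $x_N$. So $\bar x$ is a ray.

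Now let $\bar x$ be any ray. If (2.13) failed, we could hold $x(t)$ with reserve $e^\delta\bar x(t+2)$. The stock at time $t+1$ would be at least $\bar x(t+2)$, which is impossible.

For $\sigma\leqslant t$ we have

$$L(\sigma)\leqslant e^{-r'(t-\sigma)}L(t),\qquad1+g(\bar x(\sigma))\leqslant2L(\sigma).$$

Since $r'>r$, (2.12) gives $|\bar x(t)|\leqslant CL(t)$. By (2.13), every plan satisfies $1+g(x(\sigma))\leqslant CL(\sigma+2)$. A second application of (2.12) gives $|x(t)|\leqslant CL(t+2)$. Since $L$ is nondecreasing and $L\geqslant1$, (2.14) follows. ∎

The surplus along a ray might be large only for very short times, whereas consumption has to be spread out. The next lemma shows that a large surplus is always followed by a full period of large investment.

LEMMA 2.9. *Let $\varepsilon\equiv e^{-3\delta}/4$. Then $|\bar v|\geqslant\varepsilon G_k$ almost everywhere on $[k+1,k+2]$.*

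*Proof.* Suppose that the set $E\subset[k+1,k+2]$ on which $|\bar v|<\varepsilon G_k$ has measure $\mu>0$. Let $\tau(t)\equiv t$ until $t_k$, and let $\tau$ then stop for a time $\mu/4$. Afterwards let $\tau$ be the inverse of

$$\sigma\mapsto\sigma+\mu/4-\tfrac12\operatorname{meas}(E\cap[0,\sigma]),\qquad\sigma\geqslant t_k.$$

Thus, after the stop, $\tau$ has speed $2$ in $E$ and speed $1$ elsewhere.

During the stop put $v'\equiv\Delta\bar x(t_k)+b$, where $b\equiv(4/\mu)e^{3\delta}\int_E\bar v$. This is allowed because $|b|\leqslant G_k$, and it gives $q=b$. While $\tau$ moves in $E$ put $v'\equiv0$, so that $q\geqslant-\dot\tau\,\bar v(\tau)$. At all other times put $v'\equiv\bar v(\tau)$, so that $q=0$.

The integral of $b$ over the stop is $e^{3\delta}\int_E\bar v$, so Lemma 2.3 applies. Since $\tau(k+2-\mu/4)=k+2$, it yields a plan with $x'(k+2-\mu/4)\geqslant\bar x(k+2)$. This contradicts Definition 2.7. ∎

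PROPOSITION 2.10. *Let $s_k\geqslant0$ with $\sum_ks_k\leqslant1$. There is a plan $x'$ such that for all integers $N\geqslant0$*

$$\sum_{k\geqslant N}w(k)\,\Phi(G_k,s_kG_k)\leqslant C\,W^N(x').$$

*Proof.* Call $k$ *active* if $s_kG_k>0$; the other indices contribute nothing to the sum. Let $\tau$ move at speed $1$, except that for each active $k$ it stops at $t_k$ for a time $s_k$. Then $t-1\leqslant\tau(t)\leqslant t$. Let $S_k$ be the set of times at which $\tau$ is moving in $(k+1,k+2)$. These sets are disjoint and have measure $1$. Moreover, $S_k\subset[k+1,k+3]$, and $S_k$ comes after the $k$th stop.

For active $k$, invest during the $k$th stop

$$v'\equiv\Delta\bar x(t_k)+b_k,\qquad b_k\equiv\frac{G_k}4\int_{k+1}^{k+2}\frac{\bar v}{|\bar v|},$$

and invest on $S_k$

$$v'\equiv(1-\zeta)\,\bar v(\tau),\qquad\zeta\equiv\frac{\varepsilon s_kG_k}{|\bar v(\tau)|}.$$

At all other times put $v'\equiv\bar v(\tau)$. We have $|b_k|=G_k/4$, and $0\leqslant\zeta\leqslant1$ by Lemma 2.9. Hence $v'\in\Gamma(\bar x(\tau))$.

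Let $q_k^{\rm in}\equiv b_k$ during the $k$th stop and $q_k^{\rm out}\equiv\zeta\bar v(\tau)$ on $S_k$, both being zero elsewhere. Then $q=\sum_k(q_k^{\rm in}-q_k^{\rm out})$ and $\int q_k^{\rm in}=s_kb_k=e^{3\delta}\int q_k^{\rm out}$. Lemma 2.3 gives a plan $x'\geqslant\bar x\circ\tau$.

On $S_k$ we have $y(\bar x(\tau))\geqslant|\bar v(\tau)|\geqslant\varepsilon G_k$ and $s(\bar x(\tau),v')\geqslant\zeta$. Therefore

$$U(x',v')\geqslant\kappa\,\Phi(\varepsilon G_k,\varepsilon s_kG_k)\geqslant\kappa\varepsilon^\nu\,\Phi(G_k,s_kG_k).$$

Also $w\geqslant e^{-3\rho_1}w(k)$ on $S_k$. Summation over the active $k\geqslant N$ finishes the proof. ∎

It remains to connect these sums with $H$. For $0<\eta\leqslant1$ put

$$D_N(\eta)\equiv\sup\Big\{\sum_{k\geqslant N}w(k)\,\Phi(G_k,s_kG_k):\ s_k\geqslant0,\ \sum_{k\geqslant N}s_k\leqslant\eta\Big\}.$$

LEMMA 2.11. (i) *If $D_N(\eta)<\lambda\eta$, then $\sum_{k\geqslant N}\psi_\lambda(k,G_k)\leqslant D_N(\eta)$.*

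(ii) *There is a constant $B$, depending on the same data as $C$, such that for all $\lambda>0$*

$$H(B\lambda)\leqslant C\Big[\Phi_p+\sum_{k\geqslant0}\psi_\lambda(k,G_k)\Big].$$

*Proof.* (i) Let $\hat s_k$ attain the maximum defining $\psi_\lambda(k,G_k)$. This maximum is nonnegative, so concavity gives $w(k)\Phi(G_k,sG_k)\geqslant\lambda s$ for $0\leqslant s\leqslant\hat s_k$. If $\sum_{k\geqslant N}\hat s_k>\eta$, we could choose $s_k\in[0,\hat s_k]$ with sum $\eta$ and obtain $D_N(\eta)\geqslant\lambda\eta$. Hence the $\hat s_k$ are admissible in the definition of $D_N(\eta)$, which proves (i).

(ii) Let $A\geqslant1$ be a constant for which (2.14) holds. Put $B\equiv A^\nu e^{3\rho_1}$ and $\beta\equiv\rho_0-\nu r'>0$. For $t\in[j,j+1]$,

$$\psi_{B\lambda}(t,R(t))\leqslant\psi_{B\lambda}(j,AL(j+3)).$$

If $l\equiv j+3-k\geqslant0$, then $w(j)\leqslant e^{3\rho_1}e^{-\rho_0l}w(k)$. So by (2.6), for $a\geqslant0$ and $s\in[0,1]$,

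$$w(j)\,\Phi(Ae^{r'l}a,sAe^{r'l}a)-B\lambda s\leqslant Be^{-\beta l}\big[w(k)\Phi(a,sa)-\lambda s\big].$$

Apply this to the term that attains the maximum in $L(j+3)$; for the first term take $k=0$ and $a=1+|p|$. We get

$$\psi_{B\lambda}(j,AL(j+3))\leqslant Be^{-\beta(j+3)}\Phi_p+B\sum_{k\leqslant j+3}e^{-\beta(j+3-k)}\psi_\lambda(k,G_k).$$

Now sum over $j\geqslant0$. ∎

## 3. MAIN EXISTENCE RESULT

A plan $x$ is *optimal* if $W(x)=V<\infty$. Following [16], it is *weakly maximal* if

$$\liminf_{T\to\infty}\,[W_T(x')-W_T(x)]\leqslant0\qquad\text{for every plan }x'.$$

Optimal plans are weakly maximal, and the latter notion also makes sense when welfare diverges. We begin with what holds without any condition on elasticity. Put

$$\Lambda\equiv\inf_{\lambda>0}\,[\lambda+H(\lambda)].$$

THEOREM 3.1. *Suppose that* (2.2)–(2.7) *hold.*

(i) *We have $C^{-1}\Lambda\leqslant V+\Phi_p\leqslant C\Lambda$. In particular, $V<\infty$ if and only if $H(\lambda)<\infty$ for some $\lambda>0$.*

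(ii) *If $H(\lambda)=\infty$ for all $\lambda>0$, then some plan has infinite welfare, and for every plan $x$ there is a plan $x'$ with $W_T(x')-W_T(x)\to\infty$.*

(iii) *Strong uniform integrability of $\mathscr F_p$, the tail condition* (2.10), *and finiteness of $H(\lambda)$ for all $\lambda>0$ are equivalent. When they hold, $R$ is finite and an optimal plan exists.*

*Proof.* (i) Proposition 2.5 with $T=0$ gives $V\leqslant C\Lambda$. Taking $s=1$ in (2.9) for $0\leqslant t\leqslant1$ gives $\lambda+H(\lambda)\geqslant e^{-\rho_1}\Phi_p$. This proves the second inequality.

For the first, suppose $V<\infty$. Then $R$ is finite by Proposition 2.6, and $D_0(1)\leqslant CV$ by Proposition 2.10. Take $\lambda\equiv D_0(1)+\Phi_p$. By Lemma 2.11,

$$\Lambda\leqslant B\lambda+H(B\lambda)\leqslant B\lambda+C[\Phi_p+D_0(1)]\leqslant C(V+\Phi_p).$$

(ii) If $R$ is not finite, Proposition 2.6 gives a plan with infinite welfare. If $R$ is finite, Lemma 2.11(ii) shows that $\sum_{k\geqslant N}\psi_\lambda(k,G_k)=\infty$ for all $N$ and $\lambda$. By Lemma 2.11(i), $D_N(\eta)=\infty$ for all $N$ and $\eta$. We can therefore choose successive disjoint finite blocks of indices $I_1,I_2,\dots$ and numbers $s_k\geqslant0$ with

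$$\sum_{k\in I_l}s_k\leqslant2^{-l},\qquad\sum_{k\in I_l}w(k)\,\Phi(G_k,s_kG_k)\geqslant1.$$

With $s_k\equiv0$ for all other $k$, Proposition 2.10 yields a plan with infinite welfare.

Such a plan serves as $x'$ whenever $W(x)<\infty$. Suppose that $W(x)=\infty$, and choose $T_0$ with $W_{T_0}(x)>0$. By (2.5)–(2.6) the slack of $x$ is positive on a nonnull part of $[0,T_0]$. Hence $d\equiv T_0-\theta(T_0)>0$. Follow the plan of Corollary 2.4 until time $T_0-d$, and then copy $x$ from $T_0$ on. The resulting plan satisfies

$$W_T(x')\geqslant e^{\rho_0d}\,[W_T(x)-W_{T_0}(x)],\qquad T\geqslant T_0.\tag{3.1}$$

Since $W_T(x)\to\infty$, the assertion follows.

(iii) If $H$ is finite everywhere, let $T\to\infty$ and then $\lambda\to0$ in Proposition 2.5. This gives (2.10).

Conversely, suppose (2.10) holds. Then every plan has finite welfare, so $R$ is finite by Proposition 2.6. By Proposition 2.10, $D_N(1)\to0$. For any $\lambda>0$, Lemma 2.11 with $N$ large now gives $H(B\lambda)<\infty$.

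The equivalence with strong uniform integrability follows from the comment after Definition 2.1. An optimal plan is obtained by applying Lemma 2.2 to a maximizing sequence. ∎

Only the case where $H$ is finite for some but not all $\lambda$ is left open. It is excluded by the following condition: there exist $\alpha\in(0,1)$ and $M>0$ such that

$$z\,\partial_z\Phi(a,z)\leqslant\alpha\,\Phi(a,z)\qquad\text{whenever }0<z\leqslant a\text{ and }\Phi(a,z)\geqslant M.\tag{3.2}$$

Here and below, derivatives of concave functions are taken from the right. If $\Phi(a,z)=u(z)$, then (3.2) says that the asymptotic elasticity [15]

$$AE(u)\equiv\limsup_{c\to\infty}\ cu'(c)/u(c)$$

is less than one.

THEOREM 3.2. *Suppose that* (2.2)–(2.7) *and* (3.2) *hold. Then the following are equivalent:*

(a) *an optimal plan exists;*

(b) *a weakly maximal plan exists;*

(c) *every plan has finite welfare;*

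(d) *$V<\infty$;*

(e) *$\mathscr F_p$ is strongly uniformly integrable, and the derivatives of the plans are uniformly bounded on each bounded interval;*

(f) *$H(1)<\infty$.*

*Proof.* By (3.2), $z\mapsto z^{-\alpha}\max(\Phi(a,z),M)$ is nonincreasing on $(0,a]$. Hence, for $A\geqslant1$ and $s\in[0,1]$,

$$w\,\Phi(a,sa)-\lambda s\leqslant A^\alpha\big[w\,\Phi(a,sa/A)-A^{1-\alpha}\lambda\,s/A+Mw\big].$$

It follows that

$$H(\lambda)\leqslant A^\alpha\big[H(A^{1-\alpha}\lambda)+M/\rho_0\big].$$

Since $H$ is nonincreasing, it is finite everywhere or nowhere. In the first case all six statements hold, by Theorem 3.1(iii). In the second case all six fail, by Theorem 3.1(ii). ∎

We now specialize to the *single-output economy*

$$\Gamma(x)\equiv\{v\geqslant0:|v|\leqslant F(x)\},\qquad U(x,v)\equiv u(F(x)-|v|).\tag{3.3}$$

Here $F:\mathbb R^m_+\to\mathbb R_+$ is nondecreasing and upper semicontinuous, with $F(p)>|\Delta p|$. The function $u:\mathbb R_+\to\mathbb R_+$ is continuous, concave and unbounded, with $u(0)=0$.

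COROLLARY 3.3. *For the economy* (3.3), *Theorem* 3.1 *holds with $\Phi(a,z)=u(z)$, and so does Theorem* 3.2 *if $AE(u)<1$. If $u(c)=c^\alpha$, $0<\alpha<1$, then* (a)–(f) *are equivalent to*

$$J\equiv\int_0^\infty\big[w(t)R(t)^\alpha\big]^{1/(1-\alpha)}\,dt<\infty.$$

*In that case the ratio of $V+(1+|p|)^\alpha$ to $J^{1-\alpha}$ lies between two positive constants which depend only on $\alpha,\delta,\rho_0,\rho_1$.*

*Proof.* Here $y=F$, $g=(F-|\Delta x|)^+$ and $sy=F-|v|$. So (2.2)–(2.7) hold with $r=0$ and $K=\kappa=\nu=1$.

For $u(c)=c^\alpha$ put $h\equiv wR^\alpha$. There is $c_\alpha>0$ such that

$$\psi_\lambda(t,R(t))\leqslant c_\alpha\lambda^{-\alpha/(1-\alpha)}h(t)^{1/(1-\alpha)},$$

with equality when $h(t)\leqslant\lambda$. If $J<\infty$, the choice $\lambda=J^{1-\alpha}$ gives $\Lambda\leqslant(1+c_\alpha)J^{1-\alpha}$.

Conversely, let $\ell\equiv\lambda+H(\lambda)$ be finite. Then $e^{-\rho_1}h(t)\leqslant\int_t^{t+1}h\leqslant\ell$ for all $t$. For $\lambda'\equiv e^{\rho_1}\ell$ we therefore have

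$$c_\alpha(\lambda')^{-\alpha/(1-\alpha)}J=H(\lambda')\leqslant\ell.$$

So $J^{1-\alpha}$ is at most a constant times $\Lambda$. Now apply Theorem 3.1(i). ∎

*Remark* 3.4. Economies with several outputs and bounded rates of transformation are also covered. Let the pair $(c,v)$ of consumption and investment be confined to $Y(x)\subset\mathbb R^n_+\times\mathbb R^m_+$. Suppose that $Y$ is nondecreasing and has a closed graph and nonempty compact convex values. Suppose also that, for some $\eta\in(0,1]$,

$$z\in Y(x),\quad0\leqslant a\leqslant z,\quad b\geqslant0,\quad|b|\leqslant\eta|a|\qquad\text{imply}\qquad z-a+b\in Y(x).$$

Let $u$ be continuous, concave, nondecreasing and unbounded on $\mathbb R^n_+$, with $u(0)=0$. Put $\varphi(\xi)\equiv u(\xi\mathbf 1)$ and

$$\Gamma(x)\equiv\{v:(0,v)\in Y(x)\},\qquad U(x,v)\equiv\max\{u(c):(c,v)\in Y(x)\}.$$

Then (2.2)–(2.3) hold. If $(c,v)\in Y(x)$, then exchanging $c$ for $\eta|c|v/|v|$ gives $sy\geqslant\eta|c|$, by (2.8). On the other hand $(\eta y\mathbf 1/n,0)\in Y(x)$, so $(s\eta y\mathbf 1/n,v)\in Y(x)$ by convexity. Hence (2.5)–(2.6) hold with $\Phi(a,\xi)=\varphi(\xi)/\eta$, $\kappa=\eta^2/n$ and $\nu=1$. Lastly, $g\geqslant\eta y-|\Delta x|$, which gives (2.4) with $K=1/\eta$ and $r=(1-\eta)\delta/\eta$.

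Theorem 3.2 therefore applies if $g(p)>0$, $AE(\varphi)<1$ and $(1-\eta)\delta<\eta\rho_0$.

*Remark* 3.5. The consumption sector may have returns to scale of its own. Keep $\Gamma$ and $u$ as in (3.3), and let $U\equiv u(s^\gamma F^\nu)$, with $0<\gamma\leqslant1$ and $\nu\geqslant\gamma$. Then (2.2)–(2.7) hold with $\Phi(a,z)=u(a^{\nu-\gamma}z^\gamma)$ and $r=0$. If $\gamma<1$, then (3.2) holds for every such $u$, including linear ones.

*Remark* 3.6. The criterion also governs planning with a long finite horizon. Under the suppositions of Theorem 3.2, let $R$ be finite and let $x_T$ maximize $W_T$. If (f) holds, then $W(x_T)\to V$, and by Lemma 2.2 every limit point of $x_T$ as $T\to\infty$ is optimal.

If (f) fails, then $W_T(x_T)\to\infty$. For fixed $T_0$, inequality (3.1) applied to $x_T$ forces $d\to0$. So the slack of $x_T$ tends to zero in measure on $[0,T_0]$, and $W_{T_0}(x_T)\to0$. In the limit, all consumption is postponed forever.

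We next relate these results to earlier work. Statement (e) implies hypotheses (3.21) and (3.24) of [3] for the set of all plans. These are Balder's two uniform integrability hypotheses, and Theorem 3.2 shows that in our class both are consequences of existence. For nonnegative felicity the tail condition of [6, 7] is (2.10), so Theorem 3.1(iii) decides exactly when it holds.

For utility maximization over a convex set of outcomes, [17, 18] obtain existence from the finiteness of a dual value function at every positive argument. In [15], asymptotic elasticity less than one reduces this to finiteness of the value. Our function $H$ plays the part of that dual function. The proofs in those papers rest on the convexity of the set of outcomes, which fails here.

Critical discount rates for convex economies appear in [9–12]. In (1.1) the critical rate is $\alpha\limsup_{t\to\infty}t^{-1}\log R(t)$. Above this rate, existence can already be obtained from [3] by means of an integrable majorant. Criterion (1.2) adds nonexistence below it, for any number of capital goods and any returns to scale, and it settles the critical rate itself. Both outcomes occur there.

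EXAMPLE 3.7. In (1.1) take $m=1$, no depreciation, and

$$F(x)\equiv x\,(1-\beta/\log x)\quad\text{for }x\geqslant p,\qquad\log p>\beta>0,$$

with $F\equiv F(p)$ on $[0,p]$. The average product increases on $[p,\infty)$. Along the path of pure accumulation, $\log x+\beta\log(\log x-\beta)-t$ is constant. So $R(t)$ is of the exact order $e^tt^{-\beta}$.

At the critical rate $\rho=\alpha$, an optimal plan therefore exists if and only if $\alpha\beta>1-\alpha$. An integrable majorant of $\mathscr F_p$ exists only if $\alpha\beta>1$. To see this, consider for each integer $j$ the plan that accumulates until time $j$ and then consumes all output.

Concavity implies $AE(u)\leqslant1$. The next result shows that the condition $AE(u)<1$ in Corollary 3.3 cannot be relaxed for any utility function. The analogous fact for financial markets is in [15].

PROPOSITION 3.8. *Let $u$ be as in* (3.3), *with $AE(u)=1$, and let $w(t)=e^{-\rho t}$. There is an economy* (3.3) *with $m=1$ and $\Delta=0$ for which $V<\infty$ and no optimal plan exists.*

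*Proof.* Choose $0<c_1<c_2<\cdots$ with $c_ku'(c_k)\geqslant(1-8^{-k})u(c_k)$. By concavity,

$$u(sc_k)\leqslant u(c_k)\,[s+8^{-k}(1-s)],\qquad0\leqslant s\leqslant1.\tag{3.4}$$

Put $Q\equiv2u(c_1)/\rho$, and define $\theta_k$ by $e^{-\rho\theta_k}u(c_k)=(1-2^{-k})\rho Q$. Then $\theta_1=0$. We let the $c_k$ increase so fast that $\theta_{k+1}\geqslant\theta_k+1$. Put $p\equiv\xi_1\equiv0$ and $\xi_{k+1}\equiv\xi_k+c_k(\theta_{k+1}-\theta_k)$, and let $F\equiv c_k$ on $[\xi_k,\xi_{k+1})$.

For a plan $x$ with slack $s$ define

$$\vartheta(t)\equiv\int_0^{x(t)}\frac{d\xi}{F(\xi)},\qquad\pi(t)\equiv e^{-\rho(t-\vartheta(t))}.$$

Then $\dot\vartheta=1-s$ and $\dot\pi=-\rho s\pi$. Let $T_k$ be the first time at which $x=\xi_k$, and put $\pi_k\equiv\pi(T_k)$. If $T_k=\infty$, then $\vartheta$ is bounded and $\pi_k\equiv\lim\pi=0$.

By (3.4), the discounted felicity on $[T_k,T_{k+1})$ is at most

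$$(1-2^{-k})\,\rho Q\,\pi\,e^{-\rho(\vartheta-\theta_k)}\,[s+8^{-k}\dot\vartheta].$$

Its integral over that interval is at most $Q[(1-2^{-k})(\pi_k-\pi_{k+1})+8^{-k}\pi_k]$. Summing from $k$ on, we find for finite $T_k$

$$W^{T_k}(x)\leqslant Q\,\big[\pi_k-2^{-k}(\pi_k-\pi_{k+1})+2\cdot8^{-k}\pi_k\big].\tag{3.5}$$

In particular, $V<\infty$.

Suppose $x$ is optimal and $T_k<\infty$. From time $T_k$ one could accumulate up to $\xi_j$ and then consume all output forever. This yields $Q(1-2^{-j})\pi_k$ for any $j>k$, so $W^{T_k}(x)\geqslant Q\pi_k$. By (3.5),

$$\pi_{k+1}\geqslant(1-2\cdot4^{-k})\,\pi_k.$$

Since $T_1=0$ and $\pi_1=1$, induction shows that all $T_k$ are finite and that $\inf_k\pi_k>0$. Thus $W^{T_k}(x)$ stays away from zero, although $T_k\geqslant\theta_k\to\infty$. This contradicts $W(x)<\infty$. ∎

Our last example shows that (2.5) cannot simply be omitted.

EXAMPLE 3.9. Take $m=2$, $\Delta=0$, $w(t)=e^{-t}$, $p=(1,0)$, and

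$$\Gamma(x)\equiv\{v\geqslant0:|v|\leqslant x_1\},\qquad U(x,v)\equiv\sqrt{s(x,v)}\ \frac{x_2^2}{1+x_2}.$$

Thus the second capital good serves only to produce consumption. Suppositions (2.2)–(2.4) and (2.7) hold, and felicity has elasticity $\frac12$ in the slack.

Put $\tilde W(x)\equiv\int_0^\infty e^{-t}\sqrt s\,x_2\,dt$ and $\tilde V\equiv\sup\tilde W$. The derivative of $e^{-t}|x|$ is at most $-e^{-t}x_2$, so $0<\tilde V\leqslant1$. Every plan has $W(x)<\tilde V$, because $x_2^2/(1+x_2)<x_2$ for $x_2>0$.

Given a plan $x$, consider the plan that equals $(e^t,0)$ until time $T$ and $e^Tx(t-T)$ afterwards. By monotone convergence its welfare tends to $\tilde W(x)$ as $T\to\infty$. So $V=\tilde V$ is finite and is not attained.

## 4. CONCLUSION

For stationary economies satisfying (2.2)–(2.7) and (3.2), with a discount rate between two positive constants, the existence problem has a complete answer. Strong uniform integrability is necessary as well as sufficient. Whether it holds depends on capital accumulation only through the scalar function $R$, however many capital goods there are and however irregular the returns to scale may be.

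The arguments use stationarity of the technology, positive discounting and nonnegativity of felicity. No claim is made here about necessary conditions without these features.

## APPENDIX A

In the one-sector model it is customary to let capital be consumed at an unbounded rate. Let $m=1$ and $\Delta=\delta$, and let $F,u,p$ be as in (3.3). A *reversible plan* is a locally absolutely continuous $k\geqslant0$ with $k(0)=p$ and

$$c\equiv F(k)-\delta k-\dot k\geqslant0.$$

Its welfare is $\int_0^\infty w\,u(c)$. Define $R$ and $H$ by (2.9), using reversible plans and $\Phi(a,z)=u(z)$.

THEOREM. *If $AE(u)<1$, then statements* (a)–(d) *and* (f) *of Theorem* 3.2 *are equivalent for reversible plans.*

*Proof.* Consider the auxiliary economy (3.3) with production function $F(k)+k$ and depreciation rate $\delta+1$. Its plans are precisely the reversible plans with $c\leqslant F(k)+k$, and their welfare is the same in both models.

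Given a reversible plan $k$, let $\dot z=c-(\delta+1)z$, $z(0)=0$. Then $\tilde k\equiv k+z\geqslant k$ is an auxiliary plan. Its investment is $F(k)+k$, so its consumption is at least $z$. In particular, both models have the same $R$. With $c\equiv0$ at negative times, concavity and Jensen's inequality give

$$u(z(t))\geqslant e^{-\delta-1}\int_{t-1}^tu(c).$$

Therefore

$$W^T(k)\leqslant e^{\delta+1+\rho_1}\,W^T(\tilde k)\qquad\text{for all }T\geqslant0.\tag{A.1}$$

Suppose (f) fails. Then some auxiliary plan has infinite welfare, so (a), (c) and (d) fail, and no plan of finite welfare is weakly maximal. Let $W(k)=\infty$, and choose $T_0$ with $\int_0^{T_0}c>0$. By Corollary 2.4 applied to $\tilde k$, a stock of at least $k(T_0)$ can be reached at a time $T_0-d<T_0$. From then on we follow $k$, letting the excess stock depreciate. This gives (3.1), so (b) fails too.

Suppose (f) holds. By Theorem 3.2 and (A.1), $V<\infty$ and (2.10) holds for reversible plans. It remains to find an optimal plan. Let $\{k_n\}$ be a maximizing sequence. On bounded intervals the $k_n$ are uniformly bounded and the $c_n$ are bounded in $L_1$. By the theorems of Helly and Komlós [19], we may pass to a subsequence such that $k_n\to k$ pointwise and the arithmetic means $\bar c_n$ of the $c_n$ converge almost everywhere to some $c$.

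Take arithmetic means in

$$e^{\delta t}k_n(t)=p+\int_0^te^{\delta\sigma}\,[F(k_n)-c_n]\,d\sigma.$$

Fatou's lemma and the upper semicontinuity of $F$ give

$$e^{\delta t}k(t)\leqslant p+\int_0^te^{\delta\sigma}\,[F(k)-c]\,d\sigma\equiv e^{\delta t}\hat k(t).$$

So $\hat k$ is a reversible plan, with consumption $c+F(\hat k)-F(k)\geqslant c$.

Since $u(\xi)/\xi\to0$ as $\xi\to\infty$, the functions $u(\bar c_n)$ are uniformly integrable on $[0,T]$. By concavity,

$$W(\hat k)\geqslant\lim_{n\to\infty}\int_0^Tw\,u(\bar c_n)\geqslant V-\sup_nW^T(k_n).$$

Letting $T\to\infty$ shows that $\hat k$ is optimal. ∎

*Remark.* The existence part uses only that $H$ is finite everywhere and that $u(\xi)/\xi\to0$. For positive initial stocks it contains the existence theorem of F. Bartaloni [20] for a nonconcave model of the type of A. K. Skiba [21]. The growth hypothesis in [20] implies $\int_0^\infty w\,u(R)<\infty$.

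## APPENDIX B

The sensitivity theorem in [3, Appendix B] requires linear dynamics and constraints that are jointly convex in state and control. In our class a corresponding result holds without joint convexity. Write $V(p)$ for the value at $p$.

THEOREM. *Suppose that* (2.2)–(2.6) *and* (3.2) *hold. Let $P\subset\mathbb R^m_+$ be a convex set on which $g\geqslant\gamma>0$, and suppose that an optimal plan exists from some point of $P$. Then one exists from every point of $P$, and*

$$|\log V(p)-\log V(p')|\leqslant\rho_1e^\delta\,|p-p'|/\gamma,\qquad p,p'\in P.\tag{B.1}$$

*If $p_k\to p$ in $P$ and $x_k$ is optimal from $p_k$, then a subsequence of $\{x_k\}$ converges locally uniformly to an optimal plan from $p$.*

*Proof.* Holding $p$ with zero reserve shows that $V(p)>0$, by (2.8) and (2.5). Let $p,p'\in P$ be such that $0<d\equiv e^\delta|p-p'|/\gamma\leqslant1$. Hold $p$ for the time $d$ with reserve $e^\delta(p'-p)^+/d$. By (2.11) the stock is then at least $p'$, so we can copy any plan $x'$ from $p'$. This gives a plan $x$ from $p$ with

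$$x(t+d)\geqslant x'(t),\qquad W^T(x)\geqslant e^{-\rho_1d}\,W^T(x')\qquad\text{for all }t,T\geqslant0.\tag{B.2}$$

Take $T=0$, interchange $p$ and $p'$, and subdivide segments in $P$. It follows that $V$ is finite on $P$ and that (B.1) holds. By Theorem 3.2, optimal plans exist from all points of $P$.

Now let $p_k\to p$. By (B.2) and Theorem 3.2(e) at $p$, the $x_k$ are uniformly bounded on bounded intervals and $\sup_kW^T(x_k)\to0$ as $T\to\infty$. Their discounted felicities are therefore strongly uniformly integrable. Lemma 2.2 and (B.1) give a subsequence converging to a plan $x$ from $p$ with $W(x)\geqslant\lim V(p_k)=V(p)$. ∎
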